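# Finding Optimal Bayesian Networks of Bounded Indegree by Clique Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic programming finds a highest scoring Bayesian network on $n$ variables in about $2^n$ steps. For any fixed bound $k$ on the number of parents, and integer scores of any length, we reduce this problem to detecting cliques of constant size in unweighted graphs. Suppose that $g$-cliques in $N$-vertex graphs can be detected in $f(g)N^{o(g)}$ time, a hypothesis that we do not prove. Then for every $\varepsilon>0$ an exactly optimal network can be found in randomized time $2^{\varepsilon n}$ times a polynomial. Without any hypothesis, we give a deterministic $O((2-\varepsilon_{k,D})^n)$ algorithm whose answer scores at least as high as every network with at most $k$ parents and $D$ children per variable.

**Keywords:** Bayesian networks, structure learning, P-cache, subexponential time, sparsification

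## 1 Introduction

Structure learning is NP-hard even when each variable has at most two parents (Chickering, 1996). The OptOrd algorithm of Singh and Moore (2005) solves it by removing one leaf at a time and looking up the leaf's parents in a P-cache. It visits all $2^n$ subsets of the variables, and the pruning rules that its authors tried made it slower. We ask whether this cost is necessary when the indegree is bounded.

Our main result is that, after a short shared guess, the leaf removals of an optimal network can be cut into $g$ fragments that are *decoded independently* from the P-caches. Each fragment takes $O(n/g)$ bits, with a constant that does not depend on $g$ (theorem 1). Choosing compatible fragments is a clique problem. So an $N^{o(g)}$ algorithm for $g$-cliques gives a subexponential algorithm for exact structure discovery at every fixed indegree (theorem 2). We place no restriction on the candidate parents, the number of distinct scores, or the depth of the network. The reduction is unconditional. Section 6 relates its hypothesis to the recently claimed refutations of the Exponential Time Hypothesis (ETH).

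We also show, with no hypothesis, that P-caches can prune all but an exponentially small fraction of the subset lattice while still matching every network of bounded degree (theorem 3).

## 2 Problem Description

The variables are $V=\{1,\dots,n\}$, and $k\ge1$ is fixed. The *P-cache* of $x$ is a list of subsets of $V-\{x\}$, each of size at most $k$, together with their node scores. It contains $\emptyset$ and is sorted from best to worst, with ties broken arbitrarily. A *network* gives each variable a parent set from its P-cache so that the resulting digraph is acyclic. We seek a network with the largest sum of node scores. As usual, a parent set that does no better than one of its proper subsets may be left out of the P-cache.

We write $\mathrm{BestPS}(x,S)$ for the first entry in the P-cache of $x$ that is contained in $S$. A network is *stable* if every $x$ has parent set $\mathrm{BestPS}(x,A_x)$, where $A_x$ is the set of its nondescendants. Some optimal network is stable. Indeed, switching one variable to that parent set creates no cycle and does not lower the score, and each variable can move up its list only finitely often.

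In sections 3 and 4 the scores are integers written in binary. This covers exact optimization of BIC, and of BDeu with a rational prior weight. In both cases twice a node score is the logarithm of a rational number with polynomially many bits. Distinct network scores therefore differ by at least $2^{-\mathrm{poly}}$, and rounding to polynomially many bits is safe. Logarithms below are to base 2.

## 3 Exact Structure Discovery

A *fragment* is a possibly empty sequence $(y_1,P_1),\dots,(y_t,P_t)$ such that the $y_j$ are distinct, $P_j$ is in the P-cache of $y_j$, and

$$P_j\cap\{y_1,\dots,y_j\}=\emptyset\qquad\text{for all } j.$$

A fragment of length $n$ is a network listed in an order of leaf removal. A concatenation $F_1F_2\cdots F_g$ of fragments is a fragment exactly when $F_iF_j$ is a fragment for all $i<j$. Assembling a network thus requires only pairwise tests.

The difficulty is the number of fragments. Merely naming a set of $n/g$ variables takes about $(n/g)\log g$ bits, and the factor $\log g$ can outweigh the gain from a fast clique algorithm. The following theorem removes that factor.

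**Theorem 1.** *For every $k$ there is a constant $c$ with the following property. Fix integers $\alpha\ge2$ and $g\ge5$, and let $n$ be sufficiently large. There is a polynomial time procedure* Decode *that reads the P-caches and two bit strings and returns a fragment. For every stable network $G$ there are strings $u,v_1,\dots,v_g$ with*

$$|u|\le \frac{cn\log\alpha}{\alpha},\qquad |v_i|\le\frac{cn\log\alpha}{g},$$

*such that* $\mathrm{Decode}(u,v_1)\cdots\mathrm{Decode}(u,v_g)$ *is a fragment of length $n$ that lists $G$.*

Section 4 gives the construction and appendix B the proof. The search itself is algorithm 1.

**Algorithm 1:** OptClique($\alpha,g$)

```
foreach string u within the length bound of theorem 1 do
    L ← { Decode(u,v) : v within the length bound of theorem 1 }
    foreach t_1,...,t_g ≥ 0 with t_1 + ... + t_g = n do
        let part i be a copy of the fragments in L of length t_i
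        join F in part i to F' in part j > i if FF' is a fragment
        weight each fragment by the sum of its node scores
        find a heaviest g-clique                     // appendix A
return the network listed by the heaviest clique found
```

### 3.1 Complexity

**Theorem 2.** *For every $k$ there is a constant $C$ with the following property. Suppose that, for some fixed $g$ and $\gamma$ with $2/g\le\gamma\le1/3$, $g$-cliques in $N$-vertex graphs can be detected in $O(N^{\gamma g})$ time. Then an optimal network of indegree at most $k$ can be found, with probability at least $2/3$, in time*

$$2^{C\gamma\log(1/\gamma)\,n}$$

*times a polynomial in the input length. In particular, if $g$-cliques can be detected in $f(g)N^{o(g)}$ time, then for every $\varepsilon>0$ the exponential factor can be made $2^{\varepsilon n}$.*

The proof is in appendix B. The polynomial may depend on $k$ and $g$.

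## 4 Describing Fragments with P-Caches

Fix a stable network $G$ and remove its leaves one at a time. Let $S$ denote the set of variables not yet removed. Just after $y$ is removed, $S$ contains all parents of $y$ and none of its descendants. By stability,

$$parents(y)=\mathrm{BestPS}(y,S).\tag{1}$$

A decoder for a single fragment faces two problems. It does not know which variables to remove, and it does not know $S$. We treat them in turn.

### 4.1 Terminology

A *run* is given by a *start list* of current leaves and a number $t$. Put the list on a stack, with its first element on top. Then repeat the following $t$ times: pop a variable $y$, remove it from $S$, and push in increasing order those parents of $y$ that have just become leaves. The stack left at the end, read from the top, is the *residue* of the run.

Let $h=\lfloor g/5\rfloor$ and $s=\lceil n/h\rceil$. Divide $V$ into at most $h$ *windows*, each consisting of at most $s$ consecutive integers. A run is *primary* if its start list is an increasing list inside one window. It is *secondary* if its start list is a consecutive part of the residue of an earlier primary run, called its *source*.

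**Lemma 1.** *The variables of $G$ can be removed by a sequence of at most $g$ runs, each primary or secondary, and each removing at most $2s$ variables.*

### 4.2 Searching a P-cache When $S$ Is Hidden

The decoder evaluates (1) by asking questions of the form "is $A\subseteq S$?", whose answers are part of its input. It remembers what it learns in a *store*, a family of nonempty sets of size at most $k$ that are known not to lie inside $S$. Since $S$ only shrinks, this knowledge stays valid.

To *insert* a set is to add it to the store and delete its proper supersets. We only insert sets that contain no current member, so no member ever contains another.

Define $\theta_0=1$ and, for $1\le i\le k$,

$$\beta_i=2\theta_{i-1}\Big(1+\sum_{j<i}\beta_j\Big),\qquad \theta_i=\alpha\beta_i .$$

Write $\beta=\beta_k$. The $\beta_i$ increase, and $\log\beta=O_k(\log\alpha)$. Inserting a set of size $i$ counts as $1/\beta_i$ units of *work*.

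A pair $(C,i)$, with $C\neq\emptyset$ and $i\ge1$, is *crowded* if at least $\theta_i$ members of size $|C|+i$ contain $C$. Unspecified choices in algorithm 2 are made lexicographically.

**Algorithm 2:** Search($y$)

```
loop
    if some pair is crowded then
        take a crowded (C,i) with |C|+i least, and then |C| greatest
        ask whether C ⊆ S
        if no  then insert C
        if yes then choose θ_i members A ⊃ C of size |C|+i
                    and insert all of the sets A − C
    else
        P ← first entry in the P-cache of y that contains no member
        ask whether P ⊆ S
        if no  then insert P
        if yes then return P
```

**Lemma 2.** *Consider a sequence of calls to* Search *that starts with the empty store, passes the store from each call to the next, and uses sets $S_1\supseteq S_2\supseteq\cdots$.*

1. *Each call terminates and returns $\mathrm{BestPS}(y,S)$ for its own $y$ and $S$.*
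2. *The total work is at most $kn$.*
3. *If $t$ consecutive calls do work $W$, they receive at most $\beta W$ answers "no" and at most $t+W/\alpha$ answers "yes".*

### 4.3 Constructing the Descriptions

If every run passed its store to the next, the runs could not be decoded independently. Instead, only runs that learn a great deal pass on their stores. There are few such runs, so we can afford to guess them all.

Maintain a *public store*, initially empty, and execute the runs of lemma 1 in order. Each run starts from a private copy of the public store and calls Search for each variable that it removes. Its *transcript* lists the answers received, with 1 for "yes". After each call it also lists $k$ flags that say which parents have just become leaves.

A run is *heavy* if its work exceeds $\alpha s$. Its final store then becomes the public store. Otherwise the run is *light*, and its copy is discarded.

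The *record* of a run consists of:

- the number of heavy runs before it, and the number of variables it removes;
- its transcript, compressed as in appendix B;
- for a primary run, a window number and an $s$-bit mask that give its start list;
- for a secondary run, the name of its source and the two endpoints of its start list in the source's residue.

The *name* of a heavy run is its index among the heavy runs. The name of a light run is its record. One extra bit distinguishes the two kinds of name, and one distinguishes the two kinds of record. Sources are primary, so records are nested at most once.

The string $u$ of theorem 1 lists the records of the heavy runs in order. The string $v_i$ is the name of the $i$th run.

## 5 Pruning the Subset Lattice

We now drop the hypothesis on cliques. OptOrd evaluates the recurrence

$$\mathrm{Score}(S)=\max_{x\in S}\ \mathrm{Score}(S-\{x\})+\mathrm{NodeScore}\big(x\mid \mathrm{BestPS}(x,S)\big),\tag{2}$$

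with $\mathrm{Score}(\emptyset)=0$. We evaluate it on a small family of states, so as to find the best order all of whose prefixes lie in that family.

**Theorem 3.** *For all $k,D\ge1$ there is a deterministic algorithm that returns a network scoring at least as high as every network with at most $k$ parents and $D$ children per variable. It takes $n^{O(k)}2^{(1-\varepsilon)n}$ operations, where $1/\varepsilon=2^{O(k)}(D\log 2D)^2$. The scores may be arbitrary reals, since they are only added and compared.*

The proof is in appendix B.

### 5.1 Choosing the States

We may assume that $n$ is even by adding an isolated variable. Set

$$\rho=2^{-k-2},\quad \delta=\frac{\rho}{8D},\quad \sigma=\frac{\delta\rho^2}{k+1},\quad \omega=\frac{\sigma}{16\log(2/\sigma)},\quad w=\lfloor\omega n\rfloor .$$

For $Q,S\subseteq V$, call a variable $x$ *settled* if

$$x\notin S\quad\text{and}\quad \mathrm{BestPS}\big(x,\,V-(Q-S)\big)\subseteq S .$$

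A settled variable gains nothing by being placed later, unless it takes a parent from $Q$. A state $S$ is *open* if, for some $Q$ with $|Q|\le\delta n$, at least $\rho n/4$ variables are settled.

**Lemma 3.** *From any family $\mathcal A$ of states one can delete open states, in $|\mathcal A|\,n^{O(k)}$ time, until at most $2^{(1-\sigma)n}$ states remain.*

Apply lemma 3 to the family of all states of size $n/2-w$, and call the remaining states *survivors*. A *segment* is a set $\{1,\dots,j\}$ or its complement. A state $A$ is *lopsided* if

$$\big|\,|A\cap I|-|I|/2\,\big|\ge w/2$$

for some segment $I$. The algorithm evaluates (2) on the lopsided states and on the states obtained by adding at most $2w$ variables to a survivor.

### 5.2 Discussion

The answer in theorem 3 is globally optimal whenever some optimal network has at most $D$ children per variable. The algorithm needs no prior knowledge of that network's edges. It does not certify that such an optimum exists, and its answer may have variables with more than $D$ children. The constants in both algorithms are poor, and we make no claim about practical running times.

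## 6 Related Work

Dynamic programs for structure discovery are due to Ott et al. (2004), Koivisto and Sood (2004), Singh and Moore (2005), and Silander and Myllymäki (2006). Harviainen et al. (2023) note that the classical base 2 had resisted improvement even at bounded indegree, and they lower it with quantum algorithms. Perrier et al. (2008) obtain a base below 2 when a bounded degree graph of candidate edges is supplied. Theorem 3 needs no such graph.

Recent manuscripts from OpenAI and Anthropic claim subexponential algorithms for 3-SAT. Kundu et al. (2026) describe these claims and develop consequences under explicit hypotheses. Related work gives subexponential algorithms for bandwidth and pathwidth (Tan, 2027) and for the traveling salesperson problem (arXiv:2612.27184, arXiv:2612.29550). Hajiaghayi and Mittal (2026) obtain subexponential algorithms for weighted Steiner tree and other problems from a clique algorithm. We know of no earlier reduction of this kind for exact structure discovery with arbitrary scores and unrestricted candidate parents.

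An $f(g)N^{o(g)}$ clique algorithm refutes ETH (Chen et al., 2006), but we do not know the converse. We have not verified the claimed refutations, or the exact bound of the clique algorithm that Hajiaghayi and Mittal use. Theorem 2 therefore keeps its hypothesis explicit. Any sublinear exponent suffices, for example $g/\sqrt{\log g}$.

Several of our tools are borrowed:

- Splitting a problem into lists of partial solutions joined by a clique follows Williams (2005).
- The rule for crowded pairs and its counting argument come from the sparsification lemma (Impagliazzo et al., 2001; Calabro et al., 2006). We run that rule online against a shrinking set.
- Guessing only the informative steps follows the container method (Kleitman & Winston, 1982).
- Appendix A combines known reductions of Nederlof et al. (2012) and Abboud et al. (2014).
- Settled variables relax the path extension rule of Karan and Zola (2016).
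- Lemma 3 is an entropy version of the decomposition into dense sources of Göös et al. (2016).
- Cygan et al. (2014) used exchange arguments to thin the subset lattice in scheduling.

## 7 Conclusions

Leaf removal is sequential, because each choice of parents depends on all earlier removals. At bounded indegree, we have shown that a short shared guess makes long stretches of this process independently decodable. Exact structure discovery is therefore subexponential if $g$-cliques can be detected in $N^{o(g)}$ time. Unconditionally, the base 2 can be lowered whenever some optimal network has bounded degree. We have not obtained an unconditional improvement for all instances of bounded indegree, and we do not know whether the failure of ETH alone would suffice.

## A Removing the Weights

**Lemma 4.** *Fix $g$. Consider a $g$-partite graph with at most $N$ vertices, $N\ge2$, and integer vertex weights in $[0,2^b)$, $b\ge1$. A heaviest $g$-clique, if one exists, can be found with probability at least $2/3$ using $N^2(b+\log N)^{O(1)}$ clique detections in subgraphs. Each subgraph is built in $N^2(b+\log N)^{O(1)}$ time.*

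*Proof.* By binary search, followed by repeated halving of the parts, it suffices to test whether some clique has weight at least $T$. The case $T=0$ is plain detection, so let $T\ge1$. For a clique with weights $a_1,\dots,a_g$, put

$$E_\ell=\sum_i\lfloor a_i/2^\ell\rfloor-\lceil T/2^\ell\rceil .$$

If some $E_\ell\ge0$, then $\sum_i a_i\ge T$. Conversely, if $\sum_i a_i\ge T$, then $E_0\ge0>E_b$. Since $E_\ell\le2E_{\ell+1}+g+1$, the last nonnegative $E_\ell$ is less than $g$. We try every $\ell$ and every value in $\{0,\dots,g-1\}$. After subtracting the target from the weights in the first part, it remains to test whether some clique has total weight zero.

Let $X=Nb$. There are at most $N^g$ cliques, and each nonzero total has $O_g(b)$ prime factors. Choose a random prime $q\le c_gX^{2g}$, where $c_g$ is a large constant. With probability at least $2/3$, $q$ divides no nonzero total. Replace the weights by their residues, and test each of the targets $0,q,\dots,(g-1)q$.

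Write the residues and the target in base $p=\lceil X^{1/g^2}\rceil$. They have $O_g(1)$ digits, so we can try every sequence of carries. The carries and the target prescribe each column sum. Subtract these sums from the digit vectors in the first part. We now seek a clique whose vectors satisfy $z_1+\dots+z_g=0$, which is equivalent to

$$\sum_{i,j}\langle z_i,z_j\rangle=0 .$$

Each inner product is an integer of magnitude $O_g(p^2)$. Hence there are $O_g(p^{2g^2})=O_g(X^2)$ possible matrices of inner products. For each symmetric one whose entries sum to zero, keep the vertices and edges that agree with it, and test for a clique. Repeating each zero test with fresh primes makes the total error at most $1/3$. □

## B Proofs

**Fact 1** (Hoeffding). *For $I\subseteq V$ and $t>0$, the fraction of sets $A\subseteq V$ with $\big||A\cap I|-|I|/2\big|\ge t$ is at most $2e^{-2t^2/n}$.*

**Fact 2** (Pinsker). *If a distribution on $\{0,1\}^r$ differs from the uniform distribution by at least $\rho$ on some event, then its entropy is at most $r-2\rho^2$.*

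**Fact 3.** *For $0<x\le1$, at most $(e/x)^{xn}$ subsets of $V$ have size at most $xn$.*

### Proof of Lemma 1

The *avalanche* of a current leaf $x$ is the run that starts from the list $(x)$ and continues until the stack is empty.

Keep a queue of lists. Initially it holds, for each window, the increasing list of leaves of $G$ in that window. Take the lists one at a time and go through their members $x$ in order.

- If the avalanche of $x$ would now remove at most $s$ variables, perform all of it. Call it *small*.
- Otherwise perform only its first $s$ steps, and add its residue to the queue. Call it *truncated*.

Between avalanches, the current leaves are exactly the unprocessed members of the lists. A nonempty acyclic digraph has a leaf, so every variable is eventually removed.

Each truncated avalanche is a primary run that removes $s$ variables. There are thus at most $h$ of them, and at most $2h$ lists in all. The small avalanches form at most $3h$ maximal stretches, each drawn from one list and uninterrupted by a truncated avalanche.

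Group the avalanches of each stretch greedily, closing a group once it has removed at least $s$ variables. Every group removes at most $2s$ variables. At most $h$ groups reach size $s$, and each stretch has at most one other group. So there are at most $4h$ groups.

A group is a single run whose start list is a consecutive part of its list. It is primary if that list came from a window, and secondary otherwise. Including the truncated avalanches, there are at most $5h\le g$ runs. □

### Proof of Lemma 2

*The insertions are legitimate.* An inserted entry $P$ contains no member by construction, and it is nonempty because $P\not\subseteq S$. An inserted set $C$ or $A-C$ is a nonempty proper subset of a member, so it contains no member. The sets $A-C$ inserted together are distinct and have equal size, so none contains another.

No member is ever contained in $S$. This is clear for a set inserted after a "no". After a "yes", $C\subseteq S$ and $A\not\subseteq S$ give $A-C\not\subseteq S$. The property persists when $S$ shrinks. Consequently every skipped cache entry is unavailable, and a returned entry equals $\mathrm{BestPS}(y,S)$.

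*Each variable always lies in at most $2\theta_{i-1}$ members of size $i$.* This is trivial for $i=1$, so let $i\ge2$. Sets of size $i$ are inserted only when no pair is crowded, or when the chosen pair concerns members of size greater than $i$. In both cases no pair $(\{x\},i-1)$ is crowded. So beforehand each $x$ lies in fewer than $\theta_{i-1}$ members of size $i$.

A single insertion adds at most one. Suppose instead that the sets $A-C$ are inserted for the pair $(C,i)$. For $x\notin C$, the pair $(C\cup\{x\},i-1)$ is not crowded, by the choice of $C$. Hence $x$ lies in fewer than $\theta_{i-1}$ of the new sets. This proves the claim.

*Counting.* Let $m_i$ be the number of insertions of size $i$ up to any given moment. At most $2\theta_{i-1}n$ of these sets are still present. Each of the others was deleted by the insertion of a smaller nonempty set, and one such insertion deletes at most $2\theta_{i-1}$ of them. Therefore

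$$m_i\le2\theta_{i-1}\Big(n+\sum_{j<i}m_j\Big).$$

By induction $m_i\le\beta_in$, which gives part 2. Every question either ends a call or causes an insertion, so all calls terminate. This gives part 1.

Finally, every "no" causes at least $1/\beta$ work. Every "yes" either ends a call or causes $\theta_i/\beta_i=\alpha$ work. This gives part 3. □

### Proof of Theorem 1

Constants in this proof depend only on $k$. For sufficiently large $n$ we have $\log n\le s\le11n/g$.

Any run, preceded by the heavy runs before it, forms a sequence of calls as in lemma 2. By (1), its calls return the parent sets of $G$. The heavy runs together also form such a sequence, so their total work is at most $kn$.

*Lengths.* Consider a run that removes $t\le2s$ variables and does work $W$. By lemma 2, its transcript has at most $(k+1)t+W/\alpha$ ones and at most $kt+\beta W$ zeros.

Cut the transcript into tokens, ending a token at a one, after $\alpha\beta$ zeros, or at the end of the transcript. There are $O(s+W/\alpha)$ tokens. Each is specified by its length and its last bit, which takes $O(\log\alpha)$ bits. The compressed transcript is the number of tokens followed by the tokens. It has

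$$O\big((s+W/\alpha)\log\alpha\big)\tag{3}$$

bits.

The record of a primary run has only $O(s)$ further bits. Since light runs have $W\le\alpha s$, the name of any primary run has $O(s\log\alpha)$ bits. It follows that every record, including that of a secondary run, obeys (3). Every name therefore has $O(s\log\alpha)=O(n\log\alpha/g)$ bits.

A heavy run has $s<W/\alpha$, so its record has $O(W\log\alpha/\alpha)$ bits. Summing over the heavy runs gives $|u|=O(n\log\alpha/\alpha)$.

*Decoding.* A run can be replayed from its initial store, start list, length and transcript. The transcript supplies every answer and every flag, so neither $S$ nor $G$ is needed. The replay yields the run's fragment, residue and final store.

Decode first replays the records in $u$ in order, saving each version of the public store. Each record identifies the version from which its run starts, and that version has already been computed. A primary start list is given explicitly. A secondary start list is obtained from the source. If the source is heavy, it has already been replayed. If it is light, its record is included. The source is primary and occurs earlier, so its start list and initial store are available and it can be replayed as well.

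Decode then recovers the run named by $v$ in the same way, and returns its fragment. If the input is malformed or the result is not a fragment, it returns the empty fragment. We use the empty string for any unused $v_i$.

On any input, transcripts expand by at most a constant factor for fixed $\alpha$. Each question consumes a transcript bit, and a store has $n^{O(k)}$ members. So Decode takes polynomial time. □

### Proof of Theorem 2

Take $\alpha=\lceil1/\gamma\rceil$, and note that $g\ge6$. Instances too small for theorem 1 are solved by OptOrd. Add a common constant to all node scores to make them nonnegative. This does not change which networks are optimal.

Every clique in algorithm 1 lists a network, and its weight is that network's score. Some optimal network is stable, so by theorem 1 it appears as a clique in one of the graphs.

There are $2^{cn\log\alpha/\alpha}n^{O(g)}$ graphs, each with at most $N=O(g\,2^{cn\log\alpha/g})$ vertices. Since $\gamma g\ge2$, lemma 4 handles one graph in time $N^{\gamma g+2}\le N^{2\gamma g}$, up to polynomial factors. We repeat it $O(n)$ times per graph and keep the heaviest clique found, which makes the overall error at most $1/3$. Up to polynomial factors, the total time is

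$$2^{cn\log\alpha/\alpha}\cdot2^{2c\gamma n\log\alpha}\le2^{3c\gamma n\log\alpha}\le2^{6c\gamma\log(1/\gamma)\,n}.$$

Under the $f(g)N^{o(g)}$ hypothesis, a sufficiently large fixed $g$ makes $\gamma$ as small as we wish. □

### Proof of Lemma 3

While $|\mathcal A|>2^{(1-\sigma)n}$, we perform a pass that deletes at least a fraction $\rho/8$ of $\mathcal A$. A pass builds a tree. Each node is a pair $(Q,\mathcal B)$, where $\mathcal B\subseteq\mathcal A$ is nonempty and all its members have the same intersection with $Q$. The root is $(\emptyset,\mathcal A)$.

If $|Q|>\delta n$, the node is terminal and we call it *deep*. Otherwise, for $x\notin Q$, the set $P_x=\mathrm{BestPS}(x,V-(Q-S))$ is the same for all $S\in\mathcal B$. Let $R_x=(P_x\cup\{x\})-Q$. Then $x$ is settled exactly when $S\cap R_x=R_x-\{x\}$. Under the uniform distribution this pattern has probability at least $2^{-k-1}=2\rho$.

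If some $x\notin Q$ is settled for less than a fraction $\rho$ of $\mathcal B$, add $R_x$ to $Q$ and split $\mathcal B$ according to $S\cap R_x$. If there is no such $x$, the node is terminal and we call it *good*.

At a good node, the average number of settled variables is at least $\rho(n-|Q|)\ge\rho n/2$. That number never exceeds $n$, so at least a fraction $\rho/4$ of $\mathcal B$ has at least $\rho n/4$ settled variables. These states are open, and we delete them.

It remains to show that at least half of $\mathcal A$ reaches a good node. Follow a uniformly random member of $\mathcal A$ down the tree, and track

$$\Delta=n-|Q|-\log|\mathcal B|\ \ge 0 .$$

At the root, $\Delta<\sigma n$. At a split, the expected decrease of $\Delta$ is $|R_x|$ minus the entropy of $S\cap R_x$. By fact 2 this is at least $2\rho^2$. The expected number of splits is therefore at most

$$\frac{\sigma n}{2\rho^2}=\frac{\delta n}{2(k+1)} .$$

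Reaching a deep node takes more than $\delta n/(k+1)$ splits. By Markov's inequality this has probability at most $1/2$.

Each pass takes $|\mathcal A|\,n^{O(k)}$ time, and $O(n/\rho)$ passes suffice. □

### Proof of Theorem 3

Let $\varepsilon=\omega^2/8$, which has the stated order. If $w=0$, then $\varepsilon n<1$ and OptOrd meets the bound. Otherwise $w\ge\omega n/2$.

*Time.* By fact 1 there are at most $4n\,2^ne^{-w^2/(2n)}\le4n\,2^{(1-\varepsilon)n}$ lopsided states. Taking $I=V$ shows that every state of size at most $n/2-w$ or at least $n/2+w$ is lopsided. The same bound thus covers the family given to lemma 3.

Put $\ell=\log(2/\sigma)\ge2$. Then $\log\big(e/(2\omega)\big)=\ell+\log(4e\ell)\le4\ell$. By fact 3, at most $2^{8\omega\ell n}=2^{\sigma n/2}$ sets have size at most $2w$. So the survivors contribute at most $2^{(1-\sigma/2)n}\le2^{(1-\varepsilon)n}$ states, which we list explicitly. Whether a state is lopsided can be tested directly. Memoized evaluation of (2) therefore meets the time bound.

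*Correctness.* Let $G$ be a network with at most $D$ children per variable. Fix a topological order of $G$, and let $S$ consist of its first $n/2-w$ variables. We exhibit an order that scores at least as high as $G$ and whose prefixes all lie in our family.

If $S$ is a survivor, the fixed order itself will do.

Otherwise $S$ is open, as witnessed by some $Q$. At most $D|Q|\le\rho n/8$ variables have a parent in $Q$. Hence at least $\rho n/8\ge4w$ settled variables have no parent in $Q$. Call these variables *free*. The parents in $G$ of a free variable lie in $V-(Q-S)$, so it has a parent set inside $S$ that is at least as good.

Split $V$ into complementary segments $I$ and $J$, each containing at least $2w$ free variables. Since $|S|=n/2-w$, we may name them so that

$$|S\cap I|\le|I|/2-w/2 .$$

Now order the variables as follows: first $S$ in the fixed order, then $2w$ free variables from $J$, and then the rest in the fixed order. The moved variables lose no score. Every other variable still comes after all its parents in $G$.

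While the free variables are being added, the intersection of the prefix with $I$ does not change, so these prefixes are lopsided. All other prefixes have size at most $n/2-w$ or at least $n/2+w$, and are lopsided as well. □
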